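\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}

\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\cone{\mathcal{C}}
\def\KL{\mathrm{KL}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\begin{document}

\title{The Sharp Trade-off between Undersampling and Excitation in Magnetic Resonance Fingerprinting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Davies, Puy, Vandergheynst and Wiaux showed that random echo-planar imaging (EPI) with undersampling factor $p$ stably embeds a voxel-wise response model of dimension $d$ once the flatness $\lambda$ of its chords satisfies $\lambda^{-2}\gtrsim p^2d$, up to a logarithm. They asked whether the dependence on $p$ could be linear. We determine the exact order. For the same operator and the same hypotheses, with $d$ at most polynomial in $p$, a fixed isometry constant is attained when $\lambda^{-2}\gtrsim pd\log p\log\log p$. A matching lower bound, including the iterated logarithm, holds for every random or deterministic sequence of EPI shifts chosen without knowledge of the model. The two bounds also agree in their dependence on the isometry constant, down to polynomially small values.
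\end{abstract}

\section{Introduction}

Magnetic Resonance Fingerprinting (MRF) \cite{Ma} estimates tissue parameters from the response to $L$ excitation pulses, observing only a fraction $1/p$ of $k$-space after each pulse. Davies, Puy, Vandergheynst and Wiaux \cite{DPVW} gave it a compressed sensing foundation. Their main theorem concerns an image of $N$ voxels whose responses lie in a cone of dimension $d_{\mathcal B}$ with chords of flatness $\lambda$. It states that random EPI has the Restricted Isometry Property (RIP) with constant $\delta$, with probability at least $1-\eta$, if
\begin{equation}\label{eq:old}
\lambda^{-2}\ge C\delta^{-2}p^2d_{\mathcal B}\log(N/\delta\eta).
\end{equation}
Since $\lambda^{-2}\le L$, this asks for at least $p^2$ pulses, while counting parameters asks only for a multiple of $p$. The simulations in \cite{DPVW} pointed to the quadratic law, and the possibility of a proportional trade-off was left open. Our aim is to settle this question under the hypotheses of that theorem.

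We show that the correct requirement is
\begin{equation}\label{eq:threshold}
\lambda^{-2}\gtrsim pd\log p\,\bigl(\delta^{-2}+\delta^{-1}\log\log p\bigr),
\end{equation}
where $d$ is the covering dimension of the chords, and $d$ and $1/\delta$ are at most polynomial in $p$. Thus the quadratic law can be replaced by a nearly linear one without changing the acquisition. An exactly proportional law is impossible in the worst case, even if the independent shifts are replaced by another fixed or random schedule.

We know of no earlier improvement of \eqref{eq:old}. Later work on MRF reconstruction either invokes it \cite{CoverTree} or assumes an embedding \cite{CoverBLIP}. The closest progress concerns sparse vectors in bounded orthonormal systems \cite{RV,HR,BDJR}, where Burstein, Iosevich and Krause \cite{BIK} recently obtained the optimal logarithmic factors by a method they call entropic descent. We adapt their descent as one step of our proof. Their theorem does not cover the present model, and even a formal application of it would give $pd\log^2p$. Reaching \eqref{eq:threshold} requires an analysis of how the different resolutions of the model interact.

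The paper is organized as follows. In \S\ref{sec:model} we recall the signal and acquisition models. In \S\ref{sec:results} we state the two bounds and compare them with general RIP theory. We close with some open questions. The proofs are in the appendices.

\section{The fingerprinting model}\label{sec:model}

Throughout, logarithms are natural, and $C,c$ denote positive absolute constants that may change from line to line.

\subsection{The response cone and its chords}

The magnetization image sequence is a matrix $X\in\C^{N\times L}$. Each row is the response of one voxel and belongs to a cone $\cone\subset\C^L$, that is, a nonzero set closed under multiplication by $\R_+$. In MRF this is the cone $\R_+\mathcal B$ of the Bloch response manifold, or a discretization of it. Its normalized chords form the set
\[
S=\{u/\|u\|_2:\ u\in\cone-\cone,\ u\neq0\}.
\]

\begin{Definition}
Let $0<\lambda\le1$ and $d\ge1$. The cone has \emph{flatness} at most $\lambda$ if $\|u\|_\infty\le\lambda$ for all $u\in S$. It has \emph{chord dimension} at most $d$ if, for every $0<\epsilon\le1/2$, the set $S$ contains a Euclidean $\epsilon$-net with at most $\epsilon^{-d}$ points.
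\end{Definition}

\begin{Remark}
This makes explicit the notion of dimension used in \cite[Appendix B]{DPVW}. For one voxel, the covering bound used there is $C_S\epsilon^{-(2d_{\mathcal B}-1)}$, which gives $d=2d_{\mathcal B}-1+\log_2C_S$. In \eqref{eq:old} the geometric constant $C_S$ is absorbed into $C$. We include it in $d$ so that all our constants are absolute.
\end{Remark}

\subsection{EPI sampling and aliasing}

Let the image have size $\sqrt N\times\sqrt N$, and let $p\ge2$ divide $\sqrt N$. Given shifts $\zeta_1,\dots,\zeta_L\in\Z_p$, the EPI operator $h$ applies the unitary 2D Fourier transform to the image $X_{:,t}$ and keeps the lines $k_y\equiv\zeta_t \pmod p$. In \emph{random EPI} the shifts are independent and uniform. The isometry constant $\delta_h$ is the least $\delta$ for which
\[
(1-\delta)\|X\|_F^2\le p\|h(X)\|_F^2\le(1+\delta)\|X\|_F^2
\qquad\mbox{for all }X\in\cone^N-\cone^N .
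\]

The voxels fall into $N/p$ aliasing groups, each consisting of $p$ voxels spaced $\sqrt N/p$ apart in the $y$ direction. Let $X^g\in\C^{p\times L}$ be the submatrix for group $g$, and let $\omega=e^{-2\pi\mathrm i/p}$. Parseval's identity on the retained frequencies gives
\[
p\|h(X)\|_F^2=\sum_g\sum_{t=1}^L\Bigl|\sum_{k\in\Z_p}X^g_{k,t}\,\omega^{k\zeta_t}\Bigr|^2 .
\]
Every group sees the same shifts, and $X$ may be supported on a single group. Hence
\begin{equation}\label{eq:delta}
\delta_h=\sup\Biggl\{\biggl|\sum_{t=1}^L\Bigl|\sum_{k\in\Z_p}c_ku_k(t)\omega^{k\zeta_t}\Bigr|^2-1\biggr|:\ u_k\in S,\ c_k\in\R,\ \sum_kc_k^2=1\Biggr\}.
\end{equation}
In particular, $\delta_h$ does not depend on $N$.

\section{The trade-off between subsampling and excitation}\label{sec:results}

\subsection{A sufficient condition}

The following theorem is proved in appendix~\ref{app:upper}.

\begin{Theorem}[RIP for random EPI]\label{th:upper}
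Let $\cone$ have flatness at most $\lambda$ and chord dimension at most $d$, and let $h$ be a random EPI operator. Put $\ell=\log(16p/\lambda)$ and $\kappa=pd\lambda^2\ell$. Then
\begin{equation}\label{eq:mean}
\E\,\delta_h\le C\bigl(\sqrt\kappa+\kappa\log\ell\bigr).
\end{equation}
Moreover, let $\delta,\eta\in(0,1)$ and $\ell_0=\log(16pd/\delta)$. Then $\delta_h\le\delta$ with probability at least $1-\eta$ whenever
\begin{equation}\label{eq:new}
\lambda^{-2}\ge C\delta^{-2}p\,\bigl[\,d\,\ell_0\,(1+\delta\log\ell_0)+\log(1/\eta)\bigr].
\end{equation}
\end{Theorem}

Suppose that $\lambda=\mathcal O(L^{-1/2})$ and that $d,\delta,\eta$ are fixed. Then $\mathcal O(p\log p\log\log p)$ pulses suffice, in place of $\mathcal O(p^2\log N)$. The total number $NL/p$ of $k$-space samples falls from $\mathcal O(Np\log N)$ to $\mathcal O(N\log p\log\log p)$.

\begin{Remark}
The recovery guarantee for the iterated projection algorithm BLIP \cite{DPVW,Blumensath} depends on the acquisition only through its isometry constant. It therefore holds unchanged with \eqref{eq:new} in place of \eqref{eq:old}.
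\end{Remark}

\subsection{A matching necessary condition}

Both terms in \eqref{eq:mean} are needed, whatever the distribution of the shifts. We prove this in appendix~\ref{app:lower}.

\begin{Theorem}[Lower bound for all EPI schedules]\label{th:lower}
There are absolute constants $c,p_0,d_0>0$ with the following property. Let $p\ge p_0$ and $d\ge d_0$, let $L\ge pd\log p$ be even, and put $\kappa_0=pd\log p/L$. For every probability distribution of $(\zeta_t)$ on $\Z_p^L$ there is a cone of chord dimension at most $d$ and flatness at most $5L^{-1/2}$ such that, with probability at least $1/2$,
\begin{equation}\label{eq:lower}
\delta_h\ge\min\Bigl\{\tfrac12,\ c\bigl(\sqrt{\kappa_0}+\kappa_0\log\log p\bigr)\Bigr\}.
\end{equation}
\end{Theorem}

To compare the theorems, let $\delta<1/2$ and take $L$ to be a small constant multiple of the right side of \eqref{eq:threshold}. For large $p$ this exceeds $pd\log p$. Theorem~\ref{th:lower} then gives a cone with $\lambda^{-2}\ge L/25$ for which $\delta_h>\delta$ with probability at least $1/2$. Conversely, if $d$ and $1/\delta$ are bounded by a fixed power of $p$, then $\ell_0=\mathcal O(\log p)$, and for fixed $\eta$ condition \eqref{eq:new} reduces to \eqref{eq:threshold}. In this range, with $d\ge d_0$, the worst case threshold is therefore determined up to a constant factor.

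\subsection{Relation to general RIP theory}

The two factors of $p$ in \eqref{eq:old} have different origins. An aliasing group has about $pd$ degrees of freedom, and a single read-out can carry energy $p\lambda^2$ when the $p$ aliases add in phase. A union bound multiplies these quantities. The same product appears in general bounds of the form ``variation times entropy'' for nonlinear models, such as the main theorem of \cite{ACD}.

Sparse recovery arguments avoid this product \cite{RV,HR,BDJR}. For $r$-sparse vectors and a flat orthogonal transform of size $n$, the bound of \cite{BIK} is $\mathcal O(r\log r\log(2en/r))$ rows at fixed distortion, which matches the lower bound of \cite{BLLMR}. Replacing $S$ by a net of resolution $\delta/\sqrt p$ turns an aliasing group into a $p$-sparse combination of $p^{\mathcal O(d)}$ atoms, for fixed $\delta$. These atoms are far from orthogonal, but substituting the numbers gives the count $pd\log^2p$ mentioned in the introduction.

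We instead use all the resolutions $2^{-2^i}$. The $i$th refinement has entropy of order $2^id$, but it changes the signal appreciably on only a small set of read-outs. On that set the fluctuations have Poisson tails, which recover the factor $2^i$. Off that set the aliases are too small to add up to much. Each of the roughly $\log\log p$ refinements therefore costs $\mathcal O(\kappa)$, apart from summable terms. Theorem~\ref{th:lower} shows that these costs can all be incurred at once.

\section{Conclusions and open questions}

Under the flatness criterion, the cost of undersampling by a factor $p$ is of order $p\log p\log\log p$. Independent uniform shifts attain this order, and no EPI schedule chosen independently of the model does better in the worst case.

\subsection{Open questions}

\subsubsection*{Physical responses}
As in \cite{DPVW}, flatness is a hypothesis on the excitation. The cones in Theorem~\ref{th:lower} are finite unions of rays and planes, and we do not claim that they arise from the Bloch equations. Does the additional structure of Bloch responses, or a schedule adapted to a known cone, allow $L=\mathcal O(pd)$?

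\subsubsection*{Constants and extreme parameters}
Our constants are large, so the results make no prediction for the values $p\le64$ simulated in \cite{DPVW}. Explaining the quadratic behaviour observed there remains of interest. Our bounds also leave a gap inside the logarithms when $d$ or $1/\delta$ grows faster than every power of $p$.

\appendix

\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

We first prove a deviation bound for finite dictionaries, and then apply it at each resolution of $S$. Symmetrization, the Sudakov--Fernique inequality and nets of the sphere are used in their standard forms \cite{Vershynin}.

Put $R=\lambda\sqrt p$ and $\Omega=\{1,\dots,L\}\times\Z_p$, and note that $\ell>3$. For $\psi:\Omega\to\R$ define
\[
\hat m\psi=\sum_t\psi(t,\zeta_t),\qquad m\psi=\E\,\hat m\psi=\frac1p\sum_{t,a}\psi(t,a),\qquad \Delta\psi=\hat m\psi-m\psi .
\]
We write $m(A)=m\one_A$, and we identify a set $T$ of read-outs with $T\times\Z_p$. We need Talagrand's inequality in a form that retains its Poisson tail.

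\begin{Lemma}\label{lem:tal}
Let $\Psi$ be a countable class of functions $\Omega\to[0,b]$. Let $Z=\sup_\Psi|\Delta\psi|$ and $\sigma\ge\E\sup_\Psi(\hat m\psi+m\psi)$. For $s\ge1$ and $\Lambda\ge2$, with probability at least $1-e^{-s}$,
\[
Z\le\E Z+C\Bigl(\Lambda\sqrt{b\sigma s}+\frac{bs}{\log\Lambda}\Bigr).
\]
\end{Lemma}

\begin{proof}
Theorem 1.4 of \cite{Talagrand} states the following. Let $Y_t$ be independent, and let $Z=\sup_f\sum_tf(Y_t)$ over a countable class with $|f|\le b$ and $\E\sup_f\sum_tf(Y_t)^2\le b\sigma$. Then, for an absolute constant $K$,
\[
\Prob(|Z-\E Z|\ge r)\le K\exp\Bigl(-\frac r{Kb}\log\Bigl(1+\frac r\sigma\Bigr)\Bigr).
\]
The hypotheses hold for $Y_t=(t,\zeta_t)$ and $f(t,a)=\pm(\psi(t,a)-\E\psi(t,\zeta_t))$. Take $r=C(\Lambda\sqrt{b\sigma s}+bs/\log\Lambda)$. If $r\ge\Lambda\sigma$, the logarithm is at least $\log\Lambda$. Otherwise it is at least $r/(2\Lambda\sigma)$. In both cases the probability is at most $e^{-s}$ for large $C$.
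\end{proof}

Take a $1/4$-net of the unit sphere of $\R^p$ with at most $9^p$ points, and let $\mathcal N$ consist of the entrywise absolute values of its elements. A \emph{dictionary} is a finite nonempty set $V\subset\C^L$ whose elements satisfy $\|v\|_\infty\le\lambda$ and $\|v\|_2\le1$. We let $H\ge1$ denote an upper bound for $\log|V|$. A \emph{mixture} over $V$ is given by $(c_k)\in\mathcal N$ and $v_0,\dots,v_{p-1}\in V$. Its signal and its \emph{envelope} are
\[
x(t,a)=\sum_kc_kv_k(t)\omega^{ka},\qquad x^\sharp(t)=\sum_kc_k|v_k(t)|.
\]
Thus $|x|\le x^\sharp\le R$ and $m|x|^2=\sum_kc_k^2\|v_k\|_2^2$.

The next lemma uses Maurey's sampling idea to locate the read-outs with a large envelope. For $e^{-3\ell}\le\theta\le1$, put
\[
G_\theta(v)=\{t:|v(t)|>\theta\lambda\},\qquad n_\theta=\lceil32\ell/\theta\rceil .
\]
A list $w_1,\dots,w_{n_\theta}\in V$ defines a \emph{mask}, namely the set of read-outs that belong to $G_\theta(w_r)$ for at least $\theta n_\theta$ indices $r$. Let $\mathcal M_\theta$ be the family of all such masks.

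\begin{Lemma}\label{lem:mask}
Suppose that $\|v\|_2\le\epsilon$ on $V$. Then $\log|\mathcal M_\theta|\le CH\ell/\theta$, and every $B\in\mathcal M_\theta$ satisfies $\lambda^2|B|\le\epsilon^2\theta^{-3}$. For every mixture $x$ over $V$ there is $B\in\mathcal M_\theta$ such that $x^\sharp\le3\theta R$ outside $B$.
\end{Lemma}

\begin{proof}
The first claim follows by counting lists. The second follows from $|G_\theta(v)|\le\epsilon^2/(\theta\lambda)^2$.

For the third, the numbers $q_k=(c_k^2+1/p)/2$ form a probability vector with $c_k\le\sqrt p\,q_k$. Let $Q(t)$ be the sum of the $q_k$ for which $t\in G_\theta(v_k)$. Then $x^\sharp(t)\le R(\theta+Q(t))$. Draw the entries of the list independently, choosing $v_k$ with probability $q_k$. By the Chernoff bound, a read-out with $Q(t)\ge2\theta$ is missed by the mask with probability at most $e^{-\theta n_\theta/4}\le e^{-8\ell}$. At most $p(\theta\lambda)^{-2}<e^{8\ell}$ read-outs have $Q(t)>0$. Hence some mask contains every $t$ with $Q(t)\ge2\theta$.
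\end{proof}

We next give short descriptions of the level sets of a mixture. The use of a single entropy budget for all amplitudes, and the bound on its initial value, follow \cite{BIK}. We use the second order multiplicative update of \cite{CMS}, so that the cost decreases with the envelope. The masks make the cost independent of $L$.

\begin{Lemma}\label{lem:levels}
Let $R/\ell\le\rho\le R$, $\tau_j=2^{-j}\rho$ and $J=\lceil\log_4p\rceil$. For $1\le j\le J$ there are families $\mathcal A_j$ of subsets of $\Omega$, and weights $b_j:\mathcal A_j\to\R_+$ with $\sum_{A}e^{-b_j(A)}\le2^{-j}$, such that the following holds. Every mixture $x$ over $V$ with $x^\sharp\le\rho$ admits sets $A_j\in\mathcal A_j$ satisfying
\begin{equation}\label{eq:levels}
\{|x|>\tau_j\}\subset A_j\subset\{|x|>\tau_j/2\},\qquad\sum_{j=1}^J\tau_j^2\,b_j(A_j)\le C\rho RH\ell .
\end{equation}
\end{Lemma}

\begin{proof}
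Let $\Xi=(\Z_p\times V)\cup\{*\}$, and define the atoms $g_{(k,v)}(t,a)=\sqrt p\,v(t)\omega^{ka}$ and $g_*=0$. They are bounded by $R$. Let $\mu$ be the probability measure with mass $c_k/\sqrt p$ at $(k,v_k)$ and the remaining mass at $*$. Writing $\mu f$ for the integral of $f$, we have
\begin{equation}\label{eq:rep}
\mu g(t,a)=x(t,a),\qquad \mu|g(t,a)|^2\le Rx^\sharp(t)\le\rho R .
\end{equation}
Let $\nu_0$ have mass $1/2$ at $*$ and be uniform elsewhere. Using $\log(\sqrt p\,c_k)\le\sqrt p\,c_k$, we bound the relative entropy by
\begin{equation}\label{eq:KL}
\KL(\mu\|\nu_0)\le\log2+H+\sum_k\frac{c_k}{\sqrt p}\log(\sqrt p\,c_k)\le3H .
\end{equation}

Start from $\nu=\nu_0$ and run stages $j=1,\dots,J$, carrying $\nu$ over from each stage to the next. At stage $j$, apply Lemma~\ref{lem:mask} with $\theta_j=\tau_j/(3R)$, which is allowed since $\theta_j\ge(6\ell\sqrt p)^{-1}\ge e^{-3\ell}$. This gives a mask $B_j$ outside which $|x|\le\tau_j$.

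A \emph{test} is a function $f(\xi)=\Real(\alpha g_\xi(t,a))$ on $\Xi$, where $t\in B_j$, $a\in\Z_p$ and $\alpha\in\{\pm1,\pm\mathrm i\}$. As long as some test has $\mu f-\nu f>\tau_j/6$, make the update
\[
\nu\ \longleftarrow\ \frac{1+\gamma f}{1+\gamma\,\nu f}\,\nu,\qquad\gamma=\frac{\tau_j}{12\rho R}.
\]
Here $|\gamma f|\le1/2$, and $s-s^2\le\log(1+s)\le s$ for $|s|\le1/2$. By \eqref{eq:rep}, the update lowers $\KL(\mu\|\nu)$ by
\[
\mu\log(1+\gamma f)-\log(1+\gamma\,\nu f)\ge\frac{\gamma\tau_j}6-\gamma^2\rho R=\frac{\tau_j^2}{144\rho R}.
\]
Relative entropy is nonnegative, so every stage ends, and the numbers $r_j$ of updates satisfy
\begin{equation}\label{eq:budget}
\sum_j r_j\tau_j^2\le432\rho RH .
\end{equation}
At the end of stage $j$ we have $|x-\nu g|\le\sqrt2\,\tau_j/6<\tau_j/4$ on $B_j$. The set
\[
A_j=\{(t,a):t\in B_j,\ |\nu g(t,a)|>3\tau_j/4\}
\]
therefore satisfies the inclusions in \eqref{eq:levels}.

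The \emph{record} of stage $j$ consists of $B_j$ and the list of tests used. Given $B_j$, there are at most $4p|B_j|\le e^{11\ell}$ tests. Assign to the record the cost
\[
\beta_j=\log|\mathcal M_{\theta_j}|+12\ell(r_j+1).
\]
The sum of $e^{-\beta_j}$ over all possible records of stage $j$ is at most $1/2$. The first $j$ records determine $A_j$. Let $\mathcal A_j$ consist of the sets that arise, and let $b_j(A)$ be the least value of $\beta_1+\dots+\beta_j$ among records producing $A$. Then $\sum_Ae^{-b_j(A)}\le2^{-j}$. Finally, by \eqref{eq:budget},
\[
\sum_j\tau_j^2b_j(A_j)\le\frac43\sum_j\tau_j^2\beta_j\le C\ell\sum_j\bigl(RH\tau_j+(r_j+1)\tau_j^2\bigr)\le C\rho RH\ell .
\]
\end{proof}

These descriptions give the deviation bound that we will use at every resolution.

\begin{Lemma}\label{lem:dev}
Let $\mathcal T$ be a nonempty family of sets of read-outs such that $\|v\one_T\|_2\le\epsilon$ for all $v\in V$ and $T\in\mathcal T$. Let $R/\ell\le\rho\le R$ and $\Lambda\ge2$, and put
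\[
\Gamma=\rho RH\ell+\rho^2\log|\mathcal T| .
\]
Then
\[
\E\max\bigl|\Delta(\one_T|x|^2)\bigr|\le C\Bigl(\Lambda\epsilon\sqrt\Gamma+\frac\Gamma{\log\Lambda}\Bigr),
\]
where the maximum is over $T\in\mathcal T$ and mixtures $x$ over $V$ with $x^\sharp\le\rho$ on $T$.
\end{Lemma}

\begin{proof}
Fix $T$ and replace $V$ by $\{v\one_T:v\in V\}$. Let $\mathcal X$ be the class of mixtures with $x^\sharp\le\rho$, which we may assume is nonempty. For $s_0\ge0$ put $\Gamma_0=\rho RH\ell+\rho^2s_0$. We will show that, with probability at least $1-e^{-s_0}$,
\begin{equation}\label{eq:oneT}
\max_{x\in\mathcal X}\bigl|\Delta|x|^2\bigr|\le C\bigl(\Lambda\epsilon\sqrt{\Gamma_0}+\Gamma_0/\log\Lambda\bigr).
\end{equation}
The lemma follows by a union bound over $T$ and integration of the tail.

For $|z|\le\rho$ we have $|z|^2=\sum_{j=1}^J\phi_j(z)+\phi_*(z)$, where
\[
\phi_j(z)=\min(|z|,\tau_{j-1})^2-\min(|z|,\tau_j)^2,\qquad\phi_*(z)=\min(|z|,\tau_J)^2 .
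\]
The function $\phi_j$ takes values in $[0,3\tau_j^2]$, is $4\tau_j$-Lipschitz, and vanishes for $|z|\le\tau_j$. For a fixed $A\in\mathcal A_j$ let
\[
Z_{j,A}=\max_{x\in\mathcal X}|\Delta(\one_A\phi_j(x))|.
\]

We first bound its mean. Let $D=\{t:(t,\zeta_t)\in A\}$, let $\gamma_t,\gamma_t'$ be independent standard Gaussians, and put
\[
W_\xi=\sum_{t\in D}\bigl(\gamma_t\Real g_\xi(t,\zeta_t)+\gamma_t'\Imag g_\xi(t,\zeta_t)\bigr),\qquad
\sigma_\xi^2=\sum_{t\in D}|g_\xi(t,\zeta_t)|^2 .
\]
Gaussian symmetrization, followed by the Sudakov--Fernique inequality for fixed shifts, gives $\E Z_{j,A}\le C\tau_j\,\E\max_\mu\mu W$. Here $\mu$ ranges over the measures representing elements of $\mathcal X$, together with the point mass at $*$, which represents zero. By \eqref{eq:rep}, $\mu\sigma^2\le\rho R|D|$. The variational inequality $\mu Y\le\KL(\mu\|\nu_0)+\log\nu_0e^Y$ and \eqref{eq:KL} give, for $\alpha>0$,
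\[
\alpha\max_\mu\mu W\le3H+\tfrac12\alpha^2\rho R|D|+\log\nu_0\,e^{\alpha W-\alpha^2\sigma^2/2}.
\]
The last term has nonpositive Gaussian expectation, by Jensen's inequality. Optimizing $\alpha$ and using $\E|D|=m(A)$, we obtain
\[
\E Z_{j,A}\le C\tau_j\sqrt{\rho RH\,m(A)} .
\]

Now apply Lemma~\ref{lem:tal} with $b=3\tau_j^2$, $\sigma=6\tau_j^2m(A)$ and $s=s_{j,A}:=b_j(A)+s_0+1$. Except with probability $e^{-s_0-1}$, all $j$ and all $A\in\mathcal A_j$ satisfy
\begin{equation}\label{eq:ZjA}
Z_{j,A}\le C\tau_j\sqrt{m(A)}\,\Bigl(\sqrt{\rho RH}+\Lambda\tau_j\sqrt{s_{j,A}}\Bigr)+\frac{C\tau_j^2s_{j,A}}{\log\Lambda}.
\end{equation}
Given $x\in\mathcal X$, take the sets $A_j$ of Lemma~\ref{lem:levels}. Then $\phi_j(x)=\one_{A_j}\phi_j(x)$, and
\[
\sum_j\tau_j^2m(A_j)\le m\Bigl(\sum_{j:\,\tau_j<2|x|}\tau_j^2\Bigr)\le\frac{16}3\epsilon^2,\qquad
\sum_j\tau_j^2s_{j,A_j}\le C\Gamma_0 .
\]
Sum \eqref{eq:ZjA} over $j$, using the Cauchy--Schwarz inequality and $J\le\ell$. This bounds $\sum_j|\Delta\phi_j(x)|$ by the right side of \eqref{eq:oneT}.

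It remains to treat $\phi_*$. For a single $x$ we have $\E|\Delta\phi_*(x)|\le\tau_J\epsilon$, by bounding the variance. Apply Lemma~\ref{lem:tal} to this one function with $b=\tau_J^2$, $\sigma=2\epsilon^2$ and $s=\log|\mathcal X|+s_0+1$. Since $\tau_J^2\le\rho^2/p$ and $\log|\mathcal X|\le p(H+3)$, we have $bs\le C\Gamma_0$. A union bound over $x$ then bounds every $|\Delta\phi_*(x)|$ by the right side of \eqref{eq:oneT}, except with probability $e^{-s_0-1}$.
\end{proof}

We can now combine the resolutions.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
For fixed $u_k$, the deviation in \eqref{eq:delta} is a quadratic form in $(c_k)$. Its largest absolute value on the sphere is at most twice its largest absolute value on a $1/4$-net. Since $S=-S$, signs can be moved into the $u_k$. Hence
\[
\delta_h\le2\sup_x\bigl|\Delta|x|^2\bigr|,\qquad x(t,a)=\sum_kc_ku_k(t)\omega^{ka},\quad (c_k)\in\mathcal N,\ u_k\in S .
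\]
All suprema below are over these data.

Let $\epsilon_i=2^{-2^i}$ for $i\ge0$, and choose $\epsilon_i$-nets $S_i\subset S$ with $\log|S_i|\le2^id$. Let $u^{(i)}$ be a point of $S_i$ nearest to $u$, and let $x_i$ be obtained from $x$ by replacing each $u_k$ with $u_k^{(i)}$. Note that
\begin{equation}\label{eq:norms}
m|x_i|^2=1,\qquad\hat m|x_i|^2\le1+\delta_h,
\end{equation}
and that the same holds for $x$. Let $I\ge0$ be the least index with $\epsilon_I\le\lambda$. Then $2^I\le3\ell$.

\emph{The first and last approximations.} Lemma~\ref{lem:dev}, with $V=S_0$, $\rho=R$, $\Lambda=2$ and $T$ the set of all read-outs, gives
\begin{equation}\label{eq:head}
\E\sup\bigl|\Delta|x_0|^2\bigr|\le C(\sqrt\kappa+\kappa).
\end{equation}
By the Cauchy--Schwarz inequality, $\hat m|x-x_I|^2\le p\epsilon_I^2\le\kappa$. Together with \eqref{eq:norms} this gives
\begin{equation}\label{eq:tail}
\bigl|\Delta(|x|^2-|x_I|^2)\bigr|\le2\sqrt{\kappa(1+\delta_h)} .
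\end{equation}

\emph{The increments.} Fix $1\le i\le I$ and put
\[
\epsilon=\epsilon_{i-1},\qquad H=2^{i+1}d,\qquad\theta=\theta_i=\max(4^{-i},1/\ell)<1/3 .
\]
Then $R^2H\ell=2^{i+1}\kappa$ and $\epsilon\le4\theta$. Since $2^I\le3\ell$, we also have
\begin{equation}\label{eq:sums}
\sum_{i=1}^I\sqrt{2^i\theta_i}\le C,\qquad\sum_{i\ge1}64^i\sqrt{\epsilon_{i-1}}\le C .
\end{equation}
Write $y=(x_i+x_{i-1})/2$ and $z=(x_i-x_{i-1})/2$, so that
\[
\psi_i:=|x_i|^2-|x_{i-1}|^2=4\Real(\bar yz).
\]
The function $z$ is a mixture over $V_i=\{(u^{(i)}-u^{(i-1)})/2:u\in S\}$. This dictionary has at most $e^H$ elements, each of norm at most $\epsilon$. Let $\mathcal M_\theta$ be its family of masks, and choose $B\in\mathcal M_\theta$ with $z^\sharp\le3\theta R$ outside $B$. We estimate $\psi_i$ on $B$ and on $B^c$, distinguishing two cases.

\emph{Coarse resolutions: $\epsilon>\sqrt\kappa$.} On $B$, apply Lemma~\ref{lem:dev} to $x_i$ and $x_{i-1}$ with $\mathcal T=\mathcal M_\theta$, $\rho=R$ and $\Lambda=2$. By flatness and Lemma~\ref{lem:mask}, the restriction of any $u\in S$ to a mask has norm at most $\epsilon\theta^{-3/2}$. Also $\Gamma\le C2^i\kappa/\theta$. Therefore
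\begin{equation}\label{eq:c1}
\E\sup|\Delta(\one_B\psi_i)|\le C\bigl(\epsilon\theta^{-2}\sqrt{2^i\kappa}+2^i\kappa/\theta\bigr)\le C\,32^i\epsilon\sqrt\kappa .
\end{equation}

On $B^c$, put $w_\pm=(\theta y\pm z)/2$, so that $\psi_i=4\theta^{-1}(|w_+|^2-|w_-|^2)$. Each of $w_\pm$ is a mixture over a dictionary of at most $e^H$ vectors of norm at most $3\theta$, and its envelope on $B^c$ is at most $2\theta R$. Apply Lemma~\ref{lem:dev} with $\mathcal T$ the complements of the masks, $\rho=2\theta R$ and $\Lambda=2$. Now $\Gamma\le C\theta2^i\kappa$, so
\begin{equation}\label{eq:c2}
\E\sup|\Delta(\one_{B^c}\psi_i)|\le C\bigl(\sqrt{2^i\theta\kappa}+2^i\kappa\bigr)\le C\bigl(\sqrt{2^i\theta}+2^i\epsilon\bigr)\sqrt\kappa .
\end{equation}
By \eqref{eq:sums}, the bounds \eqref{eq:c1} and \eqref{eq:c2} sum to at most $C\sqrt\kappa$ over the coarse resolutions.

\emph{Fine resolutions: $\epsilon\le\sqrt\kappa$.} By \eqref{eq:norms} we have $m\psi_i=0$, so it is enough to bound $\hat m\psi_i$.

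On $B^c$, apply Lemma~\ref{lem:dev} to $z$ with $\mathcal T$ the complements of the masks, $\rho=3\theta R$ and $\Lambda=2$. Since $m|z|^2\le\epsilon^2$, it gives
\[
\E\sup\hat m(\one_{B^c}|z|^2)\le C(\epsilon^2+2^i\theta\kappa).
\]
As $\hat m|y|^2\le1+\delta_h$, two applications of the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:f1}
\E\sup|\hat m(\one_{B^c}\psi_i)|\le C\sqrt{1+\E\delta_h}\,\bigl(\epsilon+\sqrt{2^i\theta\kappa}\bigr).
\end{equation}
The values $\epsilon_{i-1}\le\sqrt\kappa$ sum to at most $2\sqrt\kappa$. By \eqref{eq:sums}, the bounds \eqref{eq:f1} therefore sum to at most $C\sqrt{\kappa(1+\E\delta_h)}$.

On $B$ a union bound over all masks would cost too much, so we pass to a smaller family. Let $\mathcal T$ consist of the unions of $n=\lceil1/\theta\rceil\le2\ell$ sets $G_\theta(v)$ with $v\in V_i$. Then
\[
\log|\mathcal T|\le2H\ell,\qquad\lambda^2|T|\le2\epsilon^2\theta^{-3}\quad(T\in\mathcal T).
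\]
Draw $n$ entries independently and uniformly from the list that defines $B$. The corresponding union contains any given $t\in B$ with probability at least $1-(1-\theta)^n\ge1/2$. Consequently
\[
\hat m(\one_B\psi)\le2\max_{T\in\mathcal T}\hat m(\one_T\psi)\qquad\mbox{for every }\psi\ge0 .
\]
Use this for $\psi=|x_i|^2$ and $\psi=|x_{i-1}|^2$, for which $m(\one_T\psi)\le\lambda^2|T|$. Apply Lemma~\ref{lem:dev} with $\rho=R$ and $\Lambda=2\epsilon^{-1/2}$. Here $\Gamma\le C2^i\kappa$ and $\log\Lambda\ge c2^i$, so the factors $2^i$ cancel in $\Gamma/\log\Lambda$. We obtain
\begin{equation}\label{eq:f2}
\begin{split}
\E\sup|\hat m(\one_B\psi_i)|&\le C\bigl(\epsilon^2\theta^{-3}+\epsilon^{1/2}\theta^{-3/2}\sqrt{2^i\kappa}+\kappa\bigr)\\
&\le C\bigl(64^i\sqrt{\epsilon}\,\sqrt\kappa+\kappa\bigr).
\end{split}
\end{equation}
By \eqref{eq:sums}, these bounds sum to at most $C(\sqrt\kappa+I\kappa)$.

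\emph{Conclusion.} Adding \eqref{eq:head}, \eqref{eq:tail} and the increments gives
\[
\E\delta_h\le C\sqrt{\kappa(1+\E\delta_h)}+C(I+1)\kappa .
\]
We have $\delta_h\le p<\infty$ by \eqref{eq:delta}, and $I+1\le C\log\ell$. Solving for $\E\delta_h$ proves \eqref{eq:mean}.

Finally, assume \eqref{eq:new} with a large constant $C_0$. Define $\lambda_0$ by
\[
\lambda_0^{-2}=C_0\delta^{-2}pd\,\ell_0(1+\delta\log\ell_0).
\]
Then $\lambda\le\lambda_0\le1$, so \eqref{eq:mean} may be applied with $\lambda_0$ in place of $\lambda$. For this value,
\[
\ell\le C\ell_0\log C_0,\qquad\kappa\le\frac{C\log C_0}{C_0}\cdot\frac{\delta^2}{1+\delta\log\ell_0}.
\]
Hence $\E\delta_h\le\delta/2$ when $C_0$ is large. Apply Lemma~\ref{lem:tal} to a countable dense subset of the squared signals in \eqref{eq:delta}, with $b=p\lambda^2$, $\sigma=3$, $\Lambda=2$ and $s=1+\log(1/\eta)$. By \eqref{eq:new}, $bs\le\delta^2/C_0$. Thus $\delta_h\le\delta$ with probability at least $1-\eta$, provided $C_0$ is large enough.
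\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

The obstruction is the classical unevenness of balls thrown into bins, arranged to occur in many blocks of read-outs and at many resolutions at once. We first show that an uneven distribution of shifts within blocks forces distortion. We then realize the required vectors as chords of a flat cone, and finally choose the blocks at random.

Write $L=2n$. Given a partition of $\{1,\dots,n\}$ into blocks $\beta$, some of which may be empty, let $W$ be the set of vectors that vanish for $t>n$ and are equal on each block to $n^{-1/2}$ times a sixth root of unity. Put
\[
K_\beta(a)=|\{t\in\beta:\zeta_t=a\}|,\qquad D_\beta=\max_aK_\beta(a)-\min_aK_\beta(a).
\]

\begin{Lemma}\label{lem:load}
If $W\subset S$, then $\delta_h\ge\frac p{8n}\sum_\beta D_\beta$.
\end{Lemma}

\begin{proof}
In \eqref{eq:delta} take $c_k=p^{-1/2}$ and $u_k\in W$, with root $\sigma_{\beta,k}$ on block $\beta$. By Parseval's identity, the numbers
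\[
P_\beta(a)=\Bigl|\frac1p\sum_k\sigma_{\beta,k}\omega^{ka}\Bigr|^2
\]
sum to one over $a$. The signed deviation in \eqref{eq:delta} equals $\frac pn\sum_\beta E_\beta$, where
\[
E_\beta=\sum_a\bigl(K_\beta(a)-|\beta|/p\bigr)P_\beta(a).
\]
Let $a_*$ maximize $\bigl|K_\beta(a)-|\beta|/p\bigr|$. This maximum is at least $D_\beta/2$. If $\sigma_{\beta,k}$ is a sixth root nearest to $\omega^{-ka_*}$, then $P_\beta(a_*)\ge\cos^2(\pi/6)=3/4$, and hence $|E_\beta|\ge D_\beta/4$.

The average of $E_\beta$ over all choices of roots is zero. Its maximum and minimum therefore differ by at least $D_\beta/4$. The roots can be chosen separately on each block, so two of the signed deviations differ by at least $\frac p{4n}\sum_\beta D_\beta$. One of them has at least half this magnitude.
\end{proof}

Let $\mathbf e_1$ and $\mathbf e_2$ be the normalized indicators of the first and second halves of the read-outs. Let $N_W(\epsilon)$ be the least size of an $\epsilon$-net of $W$.

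\begin{Lemma}\label{lem:cone}
There is a cone that contains $\C\mathbf e_1$, has flatness at most $3n^{-1/2}$, and satisfies $W\subset S$. Moreover, for $0<\epsilon\le1/2$, the set $S$ contains an $\epsilon$-net with at most $(C/\epsilon)^6N_W(\epsilon/4)^2$ points.
\end{Lemma}

\begin{proof}
Assign distinct complex numbers $z_w$ of modulus one to the elements $w\in W$. Since $W$ is finite, there is $0<\tau\le1$ such that $|\alpha z_w-\alpha'z_{w'}|\ge\tau(\alpha+\alpha')$ whenever $w\ne w'$ and $\alpha,\alpha'\ge0$. Define
\[
\cone=\C\mathbf e_1\ \cup\ \C\mathbf e_2\ \cup\ \bigcup_{w\in W}\R_+(z_w\mathbf e_2+\tau w).
\]
Each $\tau w$ is a chord, so $W\subset S$. Every unit chord has the form
\[
z_1\mathbf e_1+z_2\mathbf e_2+bw+b'w',\qquad |z_1|\le2,\quad|z_2|\le1,\quad|b|+|b'|\le1,
\]
with $b,b'$ real. Indeed, $|z_2|\le1$ because $\mathbf e_2$ is orthogonal to the other vectors. For the bound on $b,b'$ there are three cases.
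\begin{enumerate}
\item If both endpoints lie in the two planes, then $b=b'=0$.
\item If they lie on the same ray, or on a ray and in $\C\mathbf e_2$, the chord is an orthogonal sum $z_2\mathbf e_2+bw$.
\item If they lie on different rays, or on a ray and in $\C\mathbf e_1$, the choice of $\tau$ gives $|b|+|b'|\le|z_2|$.
\end{enumerate}
The bound on $z_1$ now follows from the triangle inequality on the first half of the read-outs.

This representation gives the flatness bound. Discretizing its six real coefficients, and replacing $w,w'$ by points of an $\epsilon/4$-net, covers $S$ by the stated number of balls of radius $\epsilon/2$. Choosing a point of $S$ in each ball that meets $S$ gives the net.
\end{proof}

We also use the reverse Chernoff bound of Klein and Young \cite{KY}. If $Y$ is binomial with success probability at most $1/2$, and if $0<\gamma\le1/2$ and $\gamma^2\E Y\ge3$, then
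\begin{equation}\label{eq:KY}
\Prob\bigl(Y\ge(1+\gamma)\E Y\bigr)\ge\exp(-9\gamma^2\E Y).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $r=\lfloor d/C_1\rfloor$, where $C_1\ge8$ is an absolute constant fixed below, and take $d_0=2C_1$. Then $r\ge2$ and $n\ge4pr\log p$. We assume throughout that $p$ is sufficiently large.

\emph{The partition.} Let $\mathcal Q$ be the set of powers of two between $\log\log p$ and $\frac1{12}\log p$. Then $|\mathcal Q|\ge c\log\log p$. Create $r$ base blocks and, for each $q\in\mathcal Q$, a further $rq$ blocks of level $q$. Assign the read-outs $t\le n$ independently to blocks. Each block of level $q$ is chosen with probability
\[
\pi_q=(p/n)e^{-4q}.
\]
Level $q$ then has total probability at most $e^{-4q}$. The base blocks share the remaining probability equally, so each has probability $\pi_0\in[1/(2r),1/2]$.

Call the partition \emph{admissible} if, for each $q$, level $q$ contains at most $ne^{-2q}$ read-outs. By Markov's inequality this fails with probability at most $\sum_qe^{-2q}\le0.1$.

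Consider an admissible partition and $0<\epsilon\le1/2$. If two vectors of $W$ agree on the base blocks and on all levels $q\le\log(4/\epsilon)$, their squared distance is at most
\[
4\sum_{q>\log(4/\epsilon)}e^{-2q}\le\epsilon^2 .
\]
The agreement involves at most $r+2r\log(4/\epsilon)$ blocks, so $\log N_W(\epsilon)\le Cr\log(1/\epsilon)$. The cone of Lemma~\ref{lem:cone} therefore has chord dimension at most an absolute multiple of $r$. We choose $C_1$ to be at least this multiple. The cone then has chord dimension at most $d$ and flatness at most $5L^{-1/2}$.

\emph{The distortion for fixed shifts.} Fix any sequence $(\zeta_t)$, and let $n_a$ be the number of $t\le n$ with $\zeta_t=a$. Taking $c_k=p^{-1/2}$ and $u_k=\omega^{-ka}\mathbf e_1$ in \eqref{eq:delta} gives $\delta_h\ge|pn_a/n-1|$. Thus \eqref{eq:lower} holds for every partition unless
\[
\frac n{2p}\le n_a\le\frac{3n}{2p}\qquad\mbox{for all }a,
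\]
which we now assume. Let $a_0$ minimize $n_a$. For a given block $\beta$, the counts $K_\beta(a)$ are independent binomial variables with $n_a$ trials.

For a base block, put $\mu=n_{a_0}\pi_0\ge n/(4pr)\ge\log p$. Each count stochastically dominates $K_\beta(a_0)$. By \eqref{eq:KY} with $\gamma^2=\log p/(18\mu)$, each count is at least $\mu+\sqrt{\mu\log p/18}$ with probability at least $p^{-1/2}$. So some count is this large, except with probability $e^{-\sqrt p}$. By Chebyshev's inequality, $K_\beta(a_0)\le\mu+10\sqrt\mu$ with probability at least $0.99$. Hence, with probability at least $0.9$,
\[
D_\beta\ge m_\beta:=c\sqrt{\frac{n\log p}{pr}} .
\]

For a block of level $q$, put $m_\beta=m=\lfloor\log p/(12q)\rfloor$. Then $m\ge\log p/(24q)$, $m\le n_a$ and $2m\le\log p\le e^q$. Since $n_a\pi_q$ lies between $\frac12e^{-4q}$ and $\frac32e^{-4q}$,
\[
\Prob\bigl(K_\beta(a)=m\bigr)\ge\Bigl(\frac{n_a\pi_q}m\Bigr)^m(1-n_a\pi_q)\ge\frac12e^{-5qm}\ge\frac12p^{-5/12}.
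\]
Thus some count equals $m$, except with probability $\exp(-p^{7/12}/2)$. Also $K_\beta(a_0)=0$, except with probability $\frac32e^{-4q}$. Again $D_\beta\ge m_\beta$ with probability at least $0.9$.

Apply Markov's inequality to $\sum_\beta m_\beta\one_{\{D_\beta<m_\beta\}}$. With probability at least $0.8$ we get $\sum_\beta D_\beta\ge\frac12\sum_\beta m_\beta$. Lemma~\ref{lem:load} then gives
\[
\delta_h\ge\frac{cp}n\Bigl(r\sqrt{\frac{n\log p}{pr}}+|\mathcal Q|\,r\log p\Bigr)\ge c\bigl(\sqrt{\kappa_0}+\kappa_0\log\log p\bigr).
\]

\emph{Averaging.} For every fixed shift sequence, the random partition is admissible and satisfies \eqref{eq:lower} with probability at least $0.7$. Average over the given distribution of the shifts. Some admissible partition must then satisfy \eqref{eq:lower} with probability at least $0.7$ over the shifts, and its cone has all the required properties.
\end{proof}

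\end{document}
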